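\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\drw}{\mathrm{draw}}
\newcommand{\sel}{\mathrm{sel}}

\title{The Price of the Bayesian Occam's Razor\\ Is Linear in the Number of Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the frequentist cost of choosing a Bayesian model by its marginal likelihood. With $L$ models and $n$ i.i.d.\ examples, PAC-Bayesian bounds suggest that selection costs at most $(\ln L)/n$ more than averaging. We prove that the cost is linear in $L$. Suppose that the expected log evidence of the hierarchical model is within $R$ of that of the true distribution. For bounded losses, the worst-case excess risks of averaging the models, drawing one from the hyperposterior, and selecting the one of highest evidence have exact orders $\sqrt{R/n}$, $(1+\ln L)\sqrt{R/n}$ and $L\sqrt{R/n}$, each capped at a constant. Thus, even when every model gives prior probability $\frac12$ to the truth, evidence maximization is uniformly consistent if and only if $L=o(\sqrt n)$. The failure also occurs in sparse Gaussian linear regression with a single hyperparameter. There, hierarchical Bayes is consistent, while the excess risk of empirical Bayes converges to an explicit nondegenerate law.
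\end{abstract}

\section{Introduction}

The Bayesian Occam's razor compares models through their marginal likelihood, or \emph{evidence}, and keeps the best one \cite{mackay}. Germain, Bach, Lacoste and Lacoste-Julien \cite{germain} gave this practice a frequentist reading. Under the negative log-likelihood loss, the model of highest evidence has the lowest PAC-Bayesian bound. They also derived a bound for the average over all the models, and proposed the difference between the two bounds as an estimate of what is lost by selecting. For $L$ models and $n$ examples, that difference is at most $(\ln L)/n$. This suggests that one can safely compare almost exponentially many models, as is the case when each model is a single distribution.

Both bounds, however, contain an additive constant that does not vanish as $n$ grows. They therefore leave open the question that motivates them: \emph{does the model of highest evidence predict nearly as well as the Bayesian model average?} Evidence maximization is known to overfit when the candidate priors are rich enough to reproduce maximum likelihood \cite{lotfi,petrone}, and to behave well under testing conditions \cite{rousseau}. To our knowledge, the number of models that can be safely compared has not been determined.\footnote{Appendix~\ref{app:related} discusses earlier results and the origin of the techniques that we use.}

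We answer the question with matching upper and lower bounds. After fixing the setting (Section~\ref{sec:setting}), we relate the evidence of one model to the risk of its predictions (Section~\ref{sec:bridge}). We then show that drawing a model from the hyperposterior multiplies the worst-case risk by $\ln L$, whereas taking the mode multiplies it by $L$ (Section~\ref{sec:selection}). Of the order of $\sqrt n$ well-specified models are enough to make the razor inconsistent, and no penalty on the models raises this threshold. Finally, we compute the exact limiting risk of the razor in a nested family of linear regression models of polynomial dimension (Section~\ref{sec:linreg}).

\section{PAC-Bayesian Model Comparison}
\label{sec:setting}

The sample $(X,Y)$ consists of $n$ independent pairs $z_i=(x_i,y_i)$ drawn from a distribution $\D$ with conditional density $p^*(y|x)$. A \emph{model} is a family of likelihoods $p(y|x,\theta)$ with a prior $\pi$. All densities are positive with respect to a common measure. We write $Z=\E_{\theta\sim\pi}p(Y|X,\theta)$ for the evidence, $\langle\cdot\rangle_n$ for the posterior expectation, and $\hat p(y|x)=\langle p(y|x,\theta)\rangle_n$ for the predictive density. It is convenient to normalize by the truth:
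\[
r_\theta(z)=\frac{p(y|x,\theta)}{p^*(y|x)}\,,\qquad
W=\frac{Z}{p^*(Y|X)}=\E_{\theta\sim\pi}\prod_{i=1}^n r_\theta(z_i)\,,\qquad
R(\pi)=-\E\ln W\ \ge\ 0\,.
\]
We call $R(\pi)$ the \emph{redundancy} of the model. If $\pi$ gives mass at least $e^{-R}$ to $p^*$, then $R(\pi)\le R$. Our upper bounds do not assume that any model contains $p^*$.

We measure the quality of a conditional density $q$ by its excess negative log-likelihood loss and by its squared Hellinger distance to the truth,
\[
\Er(q)=\E_{z\sim\D}\ln\frac{p^*}{q}\,,\qquad
\Hr(q)=\E_{z\sim\D}\Big(1-\sqrt{q/p^*}\Big)^2 .
\]
For $t>0$ we have $(1-\sqrt t)^2\le t-1-\ln t\le(1+2/\sqrt t)(1-\sqrt t)^2$. Hence
\begin{equation}\label{eq:HE}
\Hr(q)\le\Er(q)\quad\text{always},\qquad
\Er(q)\le(1+2\sqrt B)\,\Hr(q)\quad\text{if } q\ge p^*/B\,.
\end{equation}
To allow for unbounded losses, we only ask for one exponential moment of the excess loss: for some $V>0$,
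\begin{equation}\label{eq:V}
\E_{z\sim\D}\frac1{r_\theta(z)}\ \le\ 1+V\qquad\text{for every parameter }\theta\,.
\end{equation}

\paragraph{Three procedures.}
Take models $\M_1,\dots,\M_L$ with priors $\pi_j$, evidences $Z_j$, normalized evidences $W_j$ and predictive densities $\hat p_j$. A hyperprior $\nu$ defines a hierarchical model with prior $\pi_\nu=\sum_j\nu_j\pi_j$. For the uniform hyperprior, we denote its redundancy by $\bar R$ and its hyperposterior by $\omega_j=Z_j/\sum_iZ_i$. One may \emph{average} the models, \emph{draw} one from $\omega$, or \emph{select} an index $\hat\jmath$ maximizing $Z_j$. The corresponding risks are
\[
\Hr_\avg=\E\Hr\Big(\sum_j\omega_j\hat p_j\Big),\qquad
\Hr_\drw=\E\sum_j\omega_j\Hr(\hat p_j),\qquad
\Hr_\sel=\E\Hr(\hat p_{\hat\jmath})\,.
\]
We define $\Er_\avg,\Er_\drw,\Er_\sel$ in the same way.

At confidence $1-\delta$, the bounds of \cite[Section~5]{germain} on the posterior expectation of the generalization loss read
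\begin{equation}\label{eq:pacbayes}
\Gamma-\tfrac1n\ln\big(\tfrac\delta L\max_jZ_j\big)\quad\text{for selection},\qquad
\Gamma-\tfrac1n\ln\big(\tfrac\delta L\textstyle\sum_jZ_j\big)\quad\text{for hierarchical Bayes},
\end{equation}
where $\Gamma>0$ depends on the tails of the loss. By Jensen's inequality, the first covers the selected predictive density, and the second covers both averaging and drawing. Our results are compatible with Equation~\eqref{eq:pacbayes}. They show that the constant $\Gamma$ hides three very different behaviors.

\section{From Evidence to Prediction}
\label{sec:bridge}

This section provides two tools. Both are stated for the auxiliary risk
\[
\Delta(q)=\E_{z\sim\D}\psi\big(q/p^*-1\big)\,,\qquad \psi(v)=\frac{v^2}{1+|v|}\,,
\]
which satisfies $\Hr\le2\Delta$. The function $\psi$ is even and convex, and $\psi(av)\le a^2\psi(v)$ for $a\ge1$. If $v_1=(1-s)v_0+sv$ with $0<s\le1$, then $|v|\le(|v_0|+|v_1|)/s$. This gives the first tool, which isolates one component of a mixture:
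\begin{equation}\label{eq:unmix}
q_1=(1-s)\,q_0+s\,q\quad\Longrightarrow\quad
\Delta(q)\le\frac2{s^2}\big(\Delta(q_0)+\Delta(q_1)\big)\,.
\end{equation}
The second tool concerns a single model. Its proof applies the PAC-Bayesian change of measure to the reciprocal likelihood, whose posterior mean is a leave-one-out quantity \cite{gelfand}.

\begin{lem}\label{lem:one}
Given a distribution $\D$ and a model satisfying Equation~\eqref{eq:V}, we have
\[
\E\Delta(\hat p)\ \le\ 8\sqrt{V\big(R(\pi)+\ln(1+V)\big)/n}\,.
\]
\end{lem}

\begin{proof}
Let $m=n+1$, draw one more example $z_m$, and let $t=\langle r_\theta(z_m)\rangle_n$. Then $\E t=1$ and $\E\Delta(\hat p)=\E\psi(t-1)$. Jensen's inequality gives $\E(1/t)\le1+V$. Hence the normalized evidence $W'=Wt$ of the extended sample satisfies $-\E\ln W'\le R':=R(\pi)+\ln(1+V)$. Also, $\psi(t-1)\le(t-1)^2/t$ gives $\E\Delta(\hat p)\le V$.

Fix $K\ge2$ and let $\varphi(r)=\min(1/r,K)-1$. For every $\theta$, we have $\E r_\theta\varphi(r_\theta)\le0$ and $\E r_\theta\varphi(r_\theta)^2\le\E(1-r_\theta)^2/r_\theta\le V$. As $e^u\le1+u+u^2$ for $u\le1$,
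\[
\E\Big[W'\Big\langle e^{\frac1K\sum_{i\le m}\varphi(r_\theta(z_i))}\Big\rangle_m\Big]
=\E_{\theta\sim\pi}\Big(\E r_\theta\,e^{\varphi(r_\theta)/K}\Big)^m\le e^{mV/K^2}.
\]
Take logarithms, and use Jensen's inequality and the exchangeability of the examples:
\begin{equation}\label{eq:change}
\E\big\langle\varphi(r_\theta(z_m))\big\rangle_m\ \le\ \frac{KR'}m+\frac VK\,.
\end{equation}
By Bayes' rule, the posterior mean in Equation~\eqref{eq:change} equals $(1-\tau)/t-1$, where $\tau=\langle(1-Kr_\theta(z_m))_+\rangle_n\in[0,1]$. Moreover,
\[
\frac{1-\tau}t-1+(t-1)\ \ge\ \psi(t-1)-3\tau\,.
\]
Indeed, for $t\ge1$ the left side equals $\psi(t-1)-\tau/t$. For $t<1$ it equals $(1-\tau)(1-t)^2/t-\tau(2-t)$, which is at least $(1-t)^2-3\tau$.

Since $r<1/K$ implies $(1-r)^2/r\ge K/4$, we have $\E\tau\le4V/K$. Altogether, $\E\Delta(\hat p)\le KR'/m+13V/K$. Choose $K=\sqrt{13Vm/R'}$ if this number is at least $2$. Otherwise, $\E\Delta(\hat p)\le V\le\sqrt{VR'/m}$.
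\end{proof}

\section{Analysis of Model Selection}
\label{sec:selection}

Lemma~\ref{lem:one} holds for every hyperprior. Comparing hyperpriors that differ on a single model then controls that model whenever its evidence is competitive. Let
\[
\Phi(R)=\sqrt{V\big(R+\ln(2+2V)\big)/n}\,,\qquad
R_*=\inf_\nu R(\pi_\nu)\ \le\ \min\big\{\bar R,\,R(\pi_1),\dots,R(\pi_L)\big\}\,.
\]

\begin{thm}\label{thm:upper}
Given a distribution $\D$ and $L$ models satisfying Equation~\eqref{eq:V}, we have, for a universal constant $C$,
\[
\Hr_\avg\le16\,\Phi(\bar R)\,,\qquad
\Hr_\drw\le C(1+\ln L)\,\Phi(\bar R)\,,\qquad
\Hr_\sel\le256\,L\,\Phi(R_*)\,.
\]
\end{thm}

\begin{proof}
The first bound is Lemma~\ref{lem:one} for the hierarchical model.

\emph{Selection.} Fix a hyperprior $\nu$, with normalized evidence $W_\nu$ and predictive density $\hat p_\nu$. The prior $\frac12(\pi_\nu+\pi_j)$ has redundancy at most $R(\pi_\nu)+\ln2$. Its predictive density is $q_j=(1-s_j)\hat p_\nu+s_j\hat p_j$, where $s_j=W_j/(W_j+W_\nu)$. As $s_{\hat\jmath}\ge\frac12$, Equation~\eqref{eq:unmix} gives
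$\Delta(\hat p_{\hat\jmath})\le8\Delta(\hat p_\nu)+8\sum_j\Delta(q_j)$. Apply Lemma~\ref{lem:one} to these $L+1$ terms and optimize over $\nu$.

\emph{Drawing.} We may assume $L\ge2$. Fix an integer $k\ge2$ and let $\ell=\min(k,L)$. Let $b_1,\dots,b_L$ be Bernoulli variables of mean $1/\ell$, independent of each other and of the sample. Consider the hyperprior proportional to $1+kb_j$, and let $q^b$ be its predictive density. Its redundancy is at most $\bar R+\ln(1+\frac kL\sum_jb_j)$. Lemma~\ref{lem:one} and Jensen's inequality thus give
\begin{equation}\label{eq:randomprior}
\E\,\E_b\Delta(q^b)\ \le\ 8\,\Phi\big(\bar R+\ln(k/\ell)\big)\,.
\end{equation}
Now fix the sample and let $\mathcal J=\{j:\omega_j\ge1/k\}$, so that $|\mathcal J|\le\ell$. Let $\mathcal B$ be the set of vectors $b$ that vanish on $\mathcal J$ and satisfy $\sum_jkb_j\omega_j\le2$. Since $\sum_{j\notin\mathcal J}k\omega_j\le\ell$, Markov's inequality gives $\Pr(\mathcal B)\ge\frac12(1-1/\ell)^\ell\ge\frac18$.

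For $b\in\mathcal B$ and $j\in\mathcal J$, let $b^j$ be $b$ with its $j$th coordinate set to one. Then
\[
q^{b^j}=(1-s)\,q^b+s\,\hat p_j\,,\qquad s=\frac{k\omega_j}{\sum_i(1+kb_i)\omega_i+k\omega_j}\ \ge\ \frac14\,,
\]
so $\Delta(\hat p_j)\le32(\Delta(q^b)+\Delta(q^{b^j}))$. The map $(b,j)\mapsto b^j$ is injective on $\mathcal B\times\mathcal J$, and $\Pr(b)=(\ell-1)\Pr(b^j)$. Multiplying by $\Pr(b)$ and summing over $\mathcal B\times\mathcal J$ yields $\frac18\sum_{j\in\mathcal J}\Delta(\hat p_j)\le64\,\ell\,\E_b\Delta(q^b)$. With Equation~\eqref{eq:randomprior}, we obtain
\[
\E\sum_j\one[\omega_j\ge1/k]\,\Delta(\hat p_j)\ \le\ 2^{12}\,\ell\;\Phi\big(\bar R+\ln(k/\ell)\big)\,.
\]
Finally, $\omega_j\le\sum_{i\ge1}2^{1-i}\one[\omega_j\ge2^{-i}]$ and $\Phi(R+u)\le\Phi(R)\sqrt{1+u/\ln2}$. Therefore
\[
\Hr_\drw\ \le\ 2^{14}\,\Phi(\bar R)\sum_{i\ge1}\min(1,L2^{-i})\sqrt{1+(i-\log_2L)_+}\ \le\ C(1+\ln L)\,\Phi(\bar R)\,.\qedhere
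\]
\end{proof}

The factor $L$ comes from a crude union bound. Our main result is that it cannot be improved, and neither can the factor $\ln L$. This holds even when the loss is bounded and every model is well specified.

\begin{thm}\label{thm:lower}
There are universal constants $c>0$ and $n_0$ with the following property. Given $n\ge n_0$, $L\ge1$ and $R\ge\ln2$, each of the inequalities
\[
\Hr_\avg\ge c\min\Big\{1,\sqrt{\tfrac Rn}\Big\},\quad
\Hr_\drw\ge c\min\Big\{1,(1+\ln L)\sqrt{\tfrac Rn}\Big\},\quad
\Hr_\sel\ge c\min\Big\{1,L\sqrt{\tfrac Rn}\Big\}
\]
holds for some distribution with binary labels and some family of $L$ finite models, such that $r_\theta\in[\frac12,\frac32]$ and every model gives prior mass at least $e^{-R}$ to $p^*$.
\end{thm}

The proof is in Appendix~\ref{app:lower}. Here is the mechanism when $R=\ln2$. Each model spreads half of its prior over exponentially many wrong parameters, whose errors nearly cancel in the predictive density. With probability of order $1/\sqrt n$, one of them fits the sample well enough to take a constant share of the posterior. This accident spoils the predictions, and it also raises the evidence. Selection therefore finds such an accident as soon as one model has it.

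Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with Equation~\eqref{eq:HE}, determine the worst case of all three procedures.

\begin{cor}\label{cor:rates}
Given $n\ge n_0$, $L\ge1$ and $R\ge\ln2$, consider all distributions and families of $L$ models with $r_\theta\in[\frac12,\frac32]$ and $\bar R\le R$. Up to universal constant factors, the suprema of $\Er_\avg$, $\Er_\drw$ and $\Er_\sel$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Procedure & Worst-case excess loss & For fixed $R$, it tends to $0$\\
\midrule
Averaging & $\min\{1,\sqrt{R/n}\}$ & always\\
Drawing & $\min\{1,(1+\ln L)\sqrt{R/n}\}$ & if and only if $\ln L=o(\sqrt n)$\\
Selection & $\min\{1,L\sqrt{R/n}\}$ & if and only if $L=o(\sqrt n)$\\
\bottomrule
\end{tabular}
\end{center}
The same holds if every model is required to give prior mass at least $e^{-R}$ to $p^*$.
\end{cor}

For $L=\lceil\sqrt n\,\rceil$, the two bounds of Equation~\eqref{eq:pacbayes} differ by $O(\frac{\ln n}n)$, while the actual risks can differ by a constant.

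\paragraph{Penalized evidence.}
One may hope to repair selection by maximizing $\nu_jZ_j$ for well-chosen weights $\nu_j$. If some model gives mass $\frac12$ to the truth, Theorem~\ref{thm:upper} guarantees a risk $O(L/\sqrt n)$ with equal weights. No other weights, even depending on $n$, improve this guarantee (see Appendix~\ref{app:penalty}).

\begin{prop}\label{prop:penalty}
There are universal constants $c>0$ and $n_0$ with the following property. Given $n\ge n_0$ and weights $\nu_1,\dots,\nu_L>0$, there are a distribution and $L$ models with $r_\theta\in[\frac14,\frac74]$, one of which gives prior mass at least $\frac12$ to $p^*$, such that any maximizer $\tilde\jmath$ of $\nu_jZ_j$ satisfies $\E\Hr(\hat p_{\tilde\jmath})\ge c\min\{1,L/\sqrt n\}$.
\end{prop}

\section{Linear Regression}
\label{sec:linreg}

The models of Theorem~\ref{thm:lower} use exponentially many features, and their size is tuned to the sample size. In this section the dimension is polynomial, the models are nested, and the evidence itself finds the harmful size.

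\paragraph{The model.}
Let $\xb\sim\Ncal(\mathbf0,\mathbf I_d)$, and let $y\sim\Ncal(0,1)$ be independent of $\xb$. The excess squared loss of a linear predictor $\wb$ is then $\|\wb\|^2$. The learner considers the possibility that $k$ of the first $N$ features explain a fraction $\rho^2$ of the variance of $y$. For $k\le N\le d$, the model $\M_N$ has the uniform prior on the subsets $\theta\subseteq\{1,\dots,N\}$ of size $k$, with
\[
p(y|\xb,\theta)=\Ncal\big(y\,|\,\wb_\theta\cdot\xb,\ 1-\rho^2\big)\,,\qquad
\wb_\theta=\frac\rho{\sqrt k}\,\one_\theta\,.
\]
The model $\M_0$, made of the true distribution alone, is also a candidate. We take
\[
I=-\tfrac12\ln(1-\rho^2)\,,\qquad k=\lfloor c_0n/\ln n\rfloor\,,\qquad d=\lceil e^{2nI/k}\rceil=n^{2I/c_0+o(1)}\,.
\]
Let $\hat\wb_\sel$ be the posterior mean within the model of highest evidence, which is the empirical Bayes estimator. Let $\hat\wb_\drw$ be the posterior mean within a model drawn from $\omega$, and $\hat\wb_\avg$ the hierarchical posterior mean.

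\begin{thm}\label{thm:linreg}
Given $\rho\in(0,1)$ and a small enough constant $c_0>0$, depending on $\rho$, the following holds as $n\to\infty$.
\begin{enumerate}
\item[(i)] The ratio $\|\hat\wb_\sel\|/\rho$ converges in law to a variable $\xi$ with density
\[
\frac{-\ln(1-\xi)-\xi}{\xi^2}\quad\text{on }(0,1)\,.\qquad\text{In particular,}\quad
\E\|\hat\wb_\sel\|^2\ \longrightarrow\ \frac{\rho^2}2\,.
\]
\item[(ii)] If $\rho<\frac12$, then $\E\|\hat\wb_\avg\|^2=O\big(\sqrt{(\ln n)/n}\big)$ and $\E\|\hat\wb_\drw\|^2=O\big(\sqrt{(\ln n)^3/n}\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:linreg}. For part (ii), a bivariate Gaussian integral shows that Equation~\eqref{eq:V} holds with $1+V=(1-\rho^2)/\sqrt{1-4\rho^2}$. The presence of $\M_0$ gives $\bar R\le\ln L=O(\ln n)$.

It remains to compare the two losses. Let $q$ be a mixture of our likelihoods, with mean $f(\xb)=\wb\cdot\xb$, and let $t=q/p^*$. Then $\|\wb\|^2=\E[fy(t-1)]$. Under each component of $q$, the pair $(f,y)$ is centered Gaussian and $y$ has unit variance, so $\E[f^2y^2t]\le3\|\wb\|^2$. By the Cauchy--Schwarz inequality,
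\[
\|\wb\|^4\ \le\ \Hr(q)\,\E\big[f^2y^2(1+\sqrt t)^2\big]\ \le\ 8\,\Hr(q)\,\|\wb\|^2.
\]
Thus $\|\wb\|^2\le8\Hr(q)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\paragraph{Interpretation.}
The variable $\xi$ is the limiting posterior weight that the selected model gives to one spurious set of features. Its law does not depend on $\rho$ or $c_0$ and has no atom at zero, so the failure is the typical outcome. On average, empirical Bayes suffers half of the excess loss that it would incur by fully trusting a random set of features. Yet the evidence terms of Equation~\eqref{eq:pacbayes} again differ by only $O(\frac{\ln n}n)$.

\section{Conclusion}

Under the i.i.d.\ assumption and one moment condition, a small redundancy justifies the Bayesian Occam's razor for up to about $\sqrt{n/R}$ models, and in general for no more. Beyond that number, a small advantage in evidence can be a symptom of overfitting. A learner who must keep a single model can compare exponentially more of them by drawing from the hyperposterior, as the PAC-Bayesian analysis itself does.

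The results are stated in expectation and are worst-case over families that may depend on $n$. Particular families can behave much better. A natural next step is to identify the geometric quantity that replaces $L$ for continuous hyperparameters.

\appendix
\section{Supplementary Material}

\subsection{Related Work}
\label{app:related}

\paragraph{Germain et al.\ (2016) \cite{germain}; Shalaeva et al.\ (2020) \cite{shalaeva}.}
The first paper, building on \cite{zhang,safe}, proves Equation~\eqref{eq:pacbayes} and raises the comparison that we settle. The second studies bounds that converge through a change of temperature. These are no longer minimized by the Bayesian posterior.

\paragraph{Petrone et al.\ (2014) \cite{petrone}; Lotfi et al.\ (2022) \cite{lotfi}.}
These works show that evidence maximization can fail when a continuum of priors can concentrate on an overfitted predictor. In that situation the term $(\ln L)/n$ gives no guarantee. In our examples it tends to zero at a polynomial rate. Rousseau and Szab\'o \cite{rousseau} give conditions under which empirical and hierarchical Bayes posteriors contract at the same rate. Other discrepancies between the two, in variable selection, appear in \cite{scott,castillo}.

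\paragraph{Poland and Hutter (2006) \cite{poland}.}
For selection among single distributions, they show that the \emph{cumulative} loss over an infinite horizon can be exponentially larger than that of the Bayes mixture. At any fixed sample size, however, maximum likelihood among $L$ distributions that include the truth has squared Hellinger risk $O((\ln L)/n)$ \cite{barroncover}. Theorem~\ref{thm:lower} is thus specific to composite models.

\paragraph{Barron (1987) \cite{barron}; Gr\"unwald and Kot{\l}owski (2011) \cite{kotlowski}.}
The redundancy bounds the risk of predictive densities averaged over sample sizes \cite{barron}. The second reference asks for bounds at a given sample size, and Lemma~\ref{lem:one} is of this kind. Its use of reciprocal likelihoods comes from Bayesian cross-validation \cite{gelfand}. H{\o}gsgaard et al.\ \cite{hogsgaard} use a leave-one-out argument to analyze exponential weights at high temperature.

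\paragraph{Gr\"unwald and Langford (2007) \cite{langford}.}
This paper and its successors \cite{ommen,zhu} exhibit failures of Bayesian learning under misspecification, which also affect averaging. Our lower bounds use well-specified models, for which averaging works. We borrow from \cite{langford} the use of many independent useless classifiers, and from \cite{bsw} the idea of wrong densities that average to the true one.

\paragraph{Other references.}
Appendix~\ref{app:lower} uses Derrida's random energy model \cite{derrida} near its critical point. Its Poisson fluctuations are studied in \cite{bovier,benarous}. In sparse regression, the corresponding threshold and the truncated second moment method appear in Reeves et al.\ \cite{reeves}. The probability $1-1/t$ found in Appendix~\ref{app:linreg} is the one familiar from ballot theorems \cite{takacs}.

\subsection{Proof of Theorem~\ref{thm:lower}}
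\label{app:lower}

Here $c$ denotes positive universal constants. Let $y,x_0,x_1,\dots$ be independent uniform signs, so that $p^*=\frac12$. The \emph{stump} $h$ is the parameter with $r_h=1+\frac12yx_h$. Its likelihood ratio on the sample is $3^{B_h}2^{-n}$, where $B_h$ counts the examples with $y=x_h$. The $B_h$ are independent $\mathrm{Bin}(n,\frac12)$ variables. The functions $yx_h$ are orthonormal, and $(1-\sqrt t)^2\ge(t-1)^2/6$ for $t\le2$. Hence a predictive density in which some stump has posterior weight $w$ satisfies
\begin{equation}\label{eq:weight}
\Hr(\hat p)\ \ge\ w^2/24\,.
\end{equation}
Let $\epsilon_0\le\frac1{28}$ be a universal constant, fixed below. Assume $n\ge\epsilon_0^{-2}$, and set
\[
\epsilon=\min\Big\{\epsilon_0,\ \sqrt{\max(1,R/45)/n}\Big\}\,,\qquad b=\lfloor(\tfrac34-\epsilon)n\rfloor\,.
\]
Then $n\epsilon^2\ge1$ and $\epsilon\ge c\min\{1,\sqrt{R/n}\}$.

\paragraph{Binomial estimates.}
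Let $Q_l=3^l2^{-n}\Pr(B_h=l)$. This is the law $\mathrm{Bin}(n,\frac34)$, and $Q_{l+1}/Q_l=1+(3n-4l-1)/(l+1)$. This ratio is at least $1+3\epsilon$ for $l\le b$, at most $1+14\epsilon$ for $l\ge b$, and at least $1$ for $l\le\frac34n-1$. Therefore
\begin{equation}\label{eq:Q}
\frac{Q_{b+i}}{Q_b}\le
\begin{cases}(1+3\epsilon)^i&\text{if }i\le0,\\(1+14\epsilon)^i&\text{if }i\ge0,\end{cases}
\qquad\text{and}\qquad
\frac{Q_{b+i}}{Q_b}\ge1\quad\text{if }0\le i\le\epsilon n\,.
\end{equation}
Let $\gamma=Q_b/\epsilon$. The last inequality gives $\epsilon nQ_b\le1$, so $\gamma\le1$. By Chebyshev's inequality, some $l$ within $\sqrt n$ of $\frac34n$ has $Q_l\ge1/(4\sqrt n)$, and this $l$ satisfies $0\le l-b\le3\epsilon n$. Hence
\[
\gamma\ \ge\ \frac{e^{-42n\epsilon^2}}{4\epsilon\sqrt n}\ \ge\ e^{-45n\epsilon^2}\ \ge\ e^{-\max(45,R)}\,.
\]

\paragraph{The basic model.}
Give prior mass $\mu=\max(\gamma/2,e^{-R})\le\frac12$ to $p^*$. Spread the rest uniformly over $N=\lceil3^b2^{-n}/\gamma\rceil$ stumps. As $b\ge0.7n$, we have $3^b2^{-n}\ge1$, and so $N\gamma2^n3^{-b}\in[1,2]$. The rescaled evidence is
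\[
U=\frac W\gamma=\frac\mu\gamma+a\sum_{h=1}^N3^{B_h-b}\,,\qquad
\text{where}\quad a\in[\tfrac14,1]\quad\text{and}\quad\frac\mu\gamma\in[\tfrac12,e^{45}]\,.
\]
Say that stump $h$ is at \emph{level} $B_h-b$, and let $\lambda_i$ be the expected number of stumps at level $i$. Then $3^i\lambda_i$ lies between $\epsilon\,Q_{b+i}/Q_b$ and twice this number.

Let $U^{(i)}$ be $U$ with the stumps above level $i$ removed. We sum the geometric series given by Equation~\eqref{eq:Q}, using $(1+14\epsilon)/3\le\frac12$. For a universal $C_0$ and all integers $0\le i\le1/\epsilon$, we get
\begin{equation}\label{eq:trunc}
\E U^{(i)}\le\frac\mu\gamma+\sum_{l\le i}3^l\lambda_l\le C_0\,,\qquad
\Pr(U\ne U^{(i)})\le\sum_{l>i}\lambda_l\le C_0\,\epsilon\,3^{-i}\,.
\end{equation}
Likewise, $\Var U^{(0)}\le\sum_{l\le0}9^l\lambda_l\le3\epsilon$. Let $C_1=C_0+3$, and call the model \emph{calm} if $U=U^{(0)}\le C_1$. By Chebyshev's inequality, it is calm with probability at least $1-C_1\epsilon$. Fix an integer $i_0$ with $3^{i_0}>8C_1$, and take $\epsilon_0=\min\{\frac1{28},\frac1{4C_1},\frac1{i_0}\}$.

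For $1\le i\le1/\epsilon$, let $S_i$ be the event that exactly one stump has a positive level, that this level is $i$, and that $U^{(0)}\le C_1$. These events are disjoint. Removing a stump preserves calmness, and $1/\epsilon\le\epsilon n$. Thus $\Pr(S_i)\ge\frac34\lambda_i\ge\frac34\epsilon3^{-i}$. On $S_i$, the exceptional stump has posterior weight at least $1/(2C_1)$. With Equation~\eqref{eq:weight}, we have shown
\begin{equation}\label{eq:spike}
\Pr(S_i)\ge\tfrac34\,\epsilon\,3^{-i}\,,\qquad\text{and on }S_i:\quad U\ge\tfrac143^i\,,\quad\Hr(\hat p)\ge c\,.
\end{equation}

\paragraph{The three families.}
Take $m\le L$ copies of the basic model on disjoint sets of features. The levels of their stumps are independent. Repeat each copy $\lfloor L/m\rfloor$ or $\lceil L/m\rceil$ times to obtain $L$ models.

\emph{Averaging.} Take $m=1$. The event $S_1$ gives $\Hr_\avg\ge c\epsilon$.

\emph{Selection.} Take $m=\min\{L,\lfloor1/(4C_1\epsilon)\rfloor\}$. Consider the $m$ disjoint events on which one given copy satisfies $S_{i_0}$ and all the others are calm. Each has probability at least $(\frac34)^2\epsilon3^{-i_0}$. On such an event the given copy has $U>2C_1$, so it is selected. Hence $\Hr_\sel\ge cm\epsilon\ge c\min\{1,L\epsilon\}$.

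\emph{Drawing.} Take $m=\min\{L,3^{\lfloor1/\epsilon\rfloor}\}$ and $i_1=\max\{1,\lceil\log_3m\rceil\}$, so that $i_1\le1/\epsilon$ and $m\le3^{i_1}\le3m$. Fix one copy. By Equation~\eqref{eq:trunc} at level $i_1$ and Markov's inequality, the values $U$ of the other copies sum to at most $4C_1m$ with probability at least $\frac12$. Suppose in addition that the fixed copy satisfies $S_i$ for some $i\le i_1$. Then its repetitions have total hyperposterior weight at least $c\,3^i/m$. Summing over copies and levels with Equation~\eqref{eq:spike},
\[
\Hr_\drw\ \ge\ c\,m\sum_{i=1}^{i_1}\epsilon\,3^{-i}\,\frac{3^i}m\ =\ c\,\epsilon\,i_1\ \ge\ c\min\{1,(1+\ln L)\,\epsilon\}\,.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:penalty}}
\label{app:penalty}

Use the construction above with $R=\ln2$, so that $\mu=\frac12$ and $\gamma\ge e^{-45}$. Reserve the feature $x_0$ for two more parameters, $\theta'$ and $\theta''$, with $r_{\theta'}=1+\frac12yx_0$ and $r_{\theta''}=1+\frac34yx_0$. Let $\Lambda'$ and $\Lambda''$ be their likelihood ratios, and let $\tau=(5/8)^{n/2}$. Since $\frac7{16}<\frac58<\frac34$, the law of large numbers shows that the event $\{\Lambda'>\tau,\ \Lambda''\le\gamma\tau/2\}$ has probability at least $\frac12$ for large $n$. It is independent of the levels of the other stumps, and we work on it. Let $j_0$ minimize $\nu_j$, and let $a_j=\nu_{j_0}/\nu_j\le1$.

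Suppose first that some $a_j<\tau$. Let a model of largest weight be $\{\theta'\}$, let model $j_0$ be $\{p^*\}$, and let all the others be $\{\theta''\}$. The first of these is selected, and its risk is at least $\frac1{24}$.

Otherwise, take the family used for selection in Appendix~\ref{app:lower}, and replace each prior $\pi_j$ by $a_j\pi_j+(1-a_j)\delta_{\theta''}$. Model $j_0$ is unchanged. Up to a common factor, the score of model $j$ is now $U_j+(1/a_j-1)\Lambda''/\gamma\in[U_j,U_j+\frac12]$. A copy that satisfies $S_{i_0}$ therefore still beats all calm copies. The posterior weight of its exceptional stump is at worst halved, and Equation~\eqref{eq:weight} still holds. The same lower bound follows. \qed

\subsection{Linear Regression: Proof of Theorem~\ref{thm:linreg}(i)}
\label{app:linreg}

We split the evidence, as a function of $N$, into a slowly varying background and isolated spikes. We show that the spikes form a Poisson process, and then locate the maximum. For convenience, we extend $\xb$ to an infinite sequence of independent features.

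\paragraph{Notation.}
Let $T_N=\binom Nk$ and $a=n/k$, so that $\ln k\le\ln n\le c_0a$. List the sets of size $k$ as $\theta_1,\theta_2,\dots$, in such a way that the first $T_N$ are those of $\M_N$. Write $i\sim j$ if $\theta_i\cap\theta_j\neq\emptyset$. For a set $A$ of size $\alpha k\le k$, let
\[
\Lambda_A=\prod_{i=1}^n\frac{\Ncal\big(y_i\,\big|\,\rho k^{-1/2}\sum_{j\in A}x_{ij},\ 1-\alpha\rho^2\big)}{\Ncal(y_i\,|\,0,1)}\,,
\]
and write $\Lambda_i=\Lambda_{\theta_i}$. Then $W_0=1$ and $W_N=T_N^{-1}\sum_{i\le T_N}\Lambda_i$. Integrating out features gives
\begin{equation}\label{eq:cond}
\E[\Lambda_j\,|\,Y]=1\,,\qquad
\E[\Lambda_j\,|\,Y,\text{ features in }\theta_i]=\Lambda_{\theta_i\cap\theta_j}\,.
\end{equation}
Fix a set $\theta$ of size $k$, and let $Q$ be the law with density $\Lambda=\Lambda_\theta$ with respect to the law of the sample. The vector $Y$ has the same distribution under both. Define
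\[
F(t)=Q(\ln\Lambda\le t\,|\,Y)\,,
\]
which does not depend on $\theta$. Under $Q(\cdot|Y)$, the variable $\ln\Lambda$ is a function of $Y$ minus $\rho^2/2$ times a noncentral $\chi^2_n$ variable. The latter is the sum of a $\chi^2_{n-1}$ variable and an independent one. Thus, for every $Y$,
\begin{equation}\label{eq:lip}
F\text{ is Lipschitz with constant }O(n^{-1/2})\,.
\end{equation}
Let $N_0$ and $N_1$ be the first values of $N$ for which $\ln T_N$ reaches $nI-n^{2/3}$ and $nI+n^{2/3}$, respectively. From $(N/k)^k\le T_N\le N^k$, we get
\[
a(I-o(1))\ \le\ \ln N_0\ \le\ \ln N_1\ \le\ a(I+c_0+o(1))\,.
\]
For $c_0\le I/6$ and large $n$, it follows that $k^2/N_0\le n^{-3}$, and that $T_N/T_{N-1}\to1$ uniformly in $N\ge N_0$. Also, $\frac32nI\le\ln T_d=O(n)$.

Given $\zeta\in(0,1]$, a \emph{$\zeta$-grid} is an increasing sequence of values of $N$ that starts at $N_0$, stops once it reaches or passes $d$, and has consecutive ratios of $T_N$ in $[e^\zeta,e^{2\zeta}]$. For fixed $\zeta$ and large $n$, such a grid exists and has $O(n)$ points.

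\paragraph{Step 1: overlapping sets.}
Let $I(\alpha)=-\frac12\ln(1-\alpha\rho^2)$, and define $g>0$ by $3g=I-2I(\frac12)$. By convexity, $I(\alpha)\le\alpha(I-3g)$ for $\alpha\le\frac12$, and $I-I(\alpha)\ge(1-\alpha)(I+3g)$ for $\alpha\ge\frac12$. For $\emptyset\ne A\subsetneq\theta$, let $l=\min(|A|,k-|A|)$. Let $G_\theta$ be the event that $\ln\Lambda_\theta\le nI+n^{2/3}$ and that, for all such $A$,
\[
\ln\Lambda_A\le al(I-2g)\quad\text{if }|A|\le\tfrac k2\,,\qquad
\ln(\Lambda_\theta/\Lambda_A)\ge al(I+2g)\quad\text{if }|A|>\tfrac k2\,.
\]
Under $Q$, each of $\ln\Lambda_A$ and $\ln(\Lambda_\theta/\Lambda_A)$ is a sum of $n$ independent copies of $-\frac12\ln(1-r^2)+\frac r2(\chi-\chi')$, where $\chi,\chi'$ are independent $\chi_1^2$ variables. Indeed, this is the law of the log ratio between a bivariate normal density of correlation $r$ and the product of its marginals. Here $r^2=\alpha\rho^2$ in the first case, and $r^2=(1-\alpha)\rho^2/(1-\alpha\rho^2)$ in the second. The sums have means $nI(\alpha)$ and $n(I-I(\alpha))$.

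After centering, their moment generating function at $|s|\le\frac12$ is $(1-s^2r^2)^{-n/2}\le e^{ns^2r^2}$. In both conditions above, $nr^2\le al/(1-\rho^2)$, and a violation requires a deviation of at least $gal$. By Chernoff's bound, it has probability at most $e^{-c_1al}$, where $c_1>0$ depends only on $\rho$. The same computation with $r=\rho$ gives
\begin{equation}\label{eq:window}
Q\big(|\ln\Lambda-nI|\ge\tfrac12n^{2/3}\big)\le2e^{-n^{1/3}/16}\,.
\end{equation}
In particular, $F(\ln T_{N_0})\to0$ and $F(\ln T_d)\to1$ in mean. At most $2k^l$ sets $A$ have a given value of $l$. We now require $c_0\le\min(c_1,g)/4$, and obtain $Q(G_\theta^c)=O(n^{-3})$. Write $G_i=G_{\theta_i}$.

We claim that for $K\ge1$, $N\ge N_0$ and $i\le T_N$, on the event $G_i\cap\{\Lambda_i\le KT_N\}$,
\begin{equation}\label{eq:overlap}
\frac1{T_N}\sum_{j\le T_N,\ j\sim i,\ j\ne i}\Lambda_{\theta_i\cap\theta_j}\ =\ O(Kn^{-3})\,.
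\end{equation}
The left side is at most $\sum_{\emptyset\ne A\subsetneq\theta_i}\Lambda_Af_N(A)$, where $f_N(A)=\binom{N-|A|}{k-|A|}/T_N$ is nonincreasing in $N$.
\begin{itemize}
\item If $|A|\le k/2$, then $f_N(A)\le(k/N_0)^l$. Hence $\Lambda_Af_N(A)\le e^{-gal}$ for large $n$.
\item If $|A|>k/2$, let $N'=\min(N,N_1)$. Then $\Lambda_i\le KT_{N'}$ and $f_N(A)\le N_1^l/T_{N'}$. Hence $\Lambda_Af_N(A)\le KN_1^le^{-al(I+2g)}\le Ke^{-gal}$ for large $n$.
\end{itemize}
The sum is thus at most $2K\sum_{l\ge1}(ke^{-ga})^l$, which proves Equation~\eqref{eq:overlap}.

\paragraph{Step 2: the spikes.}
Fix $\delta\in(0,1)$. Call $i\le T_d$ a \emph{spike} if $\Lambda_i>\delta i$, and give it the mark $(u_i,s_i)=(F(\ln i),\Lambda_i/i)$. We show that the marks converge in law to a Poisson process on $[0,1]\times(\delta,\infty)$ with intensity $du\,ds/s^2$.

For fixed $s>0$, Equation~\eqref{eq:lip} gives, uniformly in the integer $m\ge1$,
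\[
\E[\min(\Lambda/s,m)\,|\,Y]=\frac{F(\ln(sm))}s+m\int_{\ln(sm)}^\infty e^{-t}\,dF(t)=\frac{F(\ln m)}s+O(n^{-1/2})\,.
\]
The number of positive integers $i\le m$ with $si<\Lambda$ differs from $\min(\Lambda/s,m)$ by at most $\min(\Lambda/s,1)$. Since $F(0)\to0$ in mean, we obtain
\begin{equation}\label{eq:intensity}
\sup_m\Big|\sum_{i\le m}\Pr(\Lambda_i>si\,|\,Y)-\frac{F(\ln m)}s\Big|\ \longrightarrow\ 0\quad\text{in mean}.
\end{equation}
As $i$ runs from $1$ to $T_d$, the value $F(\ln i)$ increases from $o(1)$ to $1-o(1)$ by steps $O(n^{-1/2})$. So the conditional mean number of marks in each rectangle converges to the stated intensity. The mean number with $s_i>K$ is at most $1/K+o(1)$.

Equation~\eqref{eq:intensity} also shows that the mean number of spikes with $i\le T_{N_0}$ tends to zero. So does the mean number of spikes for which $G_i$ fails, as it is at most $Q(G_\theta^c)\sum_{i\le T_d}1/(\delta i)=O(n^{-2})$.

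Now take a finite union $S$ of rectangles in $[0,1]\times(\delta,K]$. For $T_{N_0}<i\le T_d$, let $J_i$ be the indicator of $G_i\cap\{(u_i,s_i)\in S\}$. Condition on $Y$. Then $J_i$ is independent of the family $\{J_j:j\not\sim i\}$. By the Chen--Stein theorem \cite[Theorem~1]{agg}, the total variation distance between $\sum_iJ_i$ and a Poisson variable of the same mean is at most $2(b_1+b_2)$, where
\[
b_1=\sum_{i\sim j}\E J_i\,\E J_j\,,\qquad b_2=\sum_{i\sim j,\ i\ne j}\E J_iJ_j\,.
\]
By symmetry, it suffices to treat $j\ge i$. Group the indices $j$ according to the first point $N$ of a $1$-grid with $j\le T_N$. Within a group, $J_j\le e^2\Lambda_j/(\delta T_N)$. For $b_1$, at most a fraction $k^2/N_0\le n^{-3}$ of the indices $j\le T_N$ satisfy $j\sim i$. For $b_2$, use Equations~\eqref{eq:cond} and~\eqref{eq:overlap}. There are $O(n)$ groups, so $b_1+b_2=O(n^{-2})\sum_i\E J_i$.

Averaging over $Y$, the void probabilities of finite unions of rectangles converge to those of the Poisson process. Together with the convergence of the mean counts of rectangles, this implies convergence in law of the point processes, by Kallenberg's criterion \cite{kallenberg}.

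\paragraph{Step 3: the background.}
Let $\tilde\Lambda_i=\Lambda_i\,\one[G_i,\ \Lambda_i\le\delta i]$, and define
\[
B_N=\frac1{T_N}\sum_{i\le T_N}\tilde\Lambda_i\,,\qquad
D_N=\frac1{T_N^2}\sum_{i,j\le T_N,\ i\sim j}\tilde\Lambda_i\tilde\Lambda_j\,,\qquad
E_N=\frac1{T_N}\sum_{i\le T_N}\Lambda_i\,\one[G_i^c]\,.
\]
Sum over the points of a $\zeta$-grid. Step~1 gives $\sum_N\E E_N=O(n^{-2})$. In $D_N$, the terms with $i\ne j$ are controlled by Equations~\eqref{eq:cond} and~\eqref{eq:overlap}, and the diagonal terms form a geometric series:
\[
\sum_N\E D_N\ \le\ \E\nolimits_Q\sum_N\frac\Lambda{T_N}\,\one[\Lambda\le\delta T_N]+O(n^{-2})\ \le\ \frac\delta{1-e^{-\zeta}}+o(1)\,.
\]
Conditional independence of disjoint sets gives $\Var(B_N|Y)\le\E[D_N|Y]$. Moreover, $\E[B_N|Y]$ is within $Q(G_\theta^c|Y)$ of $T_N^{-1}\sum_{i\le T_N}F(\ln(\delta i))$. The latter equals $F(\ln T_N)+O(n^{-1/2})$, by Equation~\eqref{eq:lip} and $T^{-1}\sum_{i\le T}\ln(T/i)\le1$.

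Given $\eta\in(0,1)$, choose $\zeta=\eta$ and $\delta=\eta^3(1-e^{-\eta})$. By Markov's and Chebyshev's inequalities, with probability at least $1-2\eta-o(1)$, we have at all grid points
\begin{equation}\label{eq:background}
B_N=F(\ln T_N)+O(\eta)\,,\qquad D_N=O(\eta^2)\,,\qquad E_N=O(\eta)\,,
\end{equation}
with universal implied constants. The quantities $T_NB_N$, $T_N^2D_N$ and $T_NE_N$ are nondecreasing in $N$. So Equation~\eqref{eq:background} extends to all $N_0\le N\le d$.

The models with $k\le N<N_0$ can be discarded. When no spike has $i\le T_{N_0}$, all their likelihood ratios are at most $T_{N_0}$. On this event, the sum of their normalized evidences has mean at most $N_0\,Q(\Lambda\le T_{N_0})$. This tends to zero by Equation~\eqref{eq:window}, since $N_0$ is polynomial in $n$.

\paragraph{Step 4: the selected model.}
Let $\Pi$ be a Poisson process on $[0,1]\times(0,\infty)$ with intensity $du\,ds/s^2$. For $t>1$, the number of its points with $u+s>t$ is Poisson with mean $\int_0^1\frac{du}{t-u}=\ln\frac t{t-1}$. This number is finite, and it vanishes with probability $1-1/t$. Almost surely, then, $u+s$ has a unique maximizer $(u^*,s^*)$ in $\Pi$. Its value exceeds both $1$ and the values of all other points by some margin $M>0$.

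Fix a small $\eta$, with $\delta$ as in Step~3. If $M>\sqrt\eta$, then $s^*>\delta$. Let $i^\circ$ be the spike that maximizes $u_i+s_i$, with mark $(u^\circ,s^\circ)$. By Step~2, with probability at least $\Pr(M>\sqrt\eta)-o(1)$, this spike exists and its value exceeds $1$ and the values of all other spikes by more than $\sqrt\eta$. We work on this event and on that of Equation~\eqref{eq:background}. Below, $o(1)$ terms tend to zero in probability.

The sum of $s_i$ over the spikes is tight, and the points of $\Pi$ have distinct first coordinates. By Equation~\eqref{eq:lip}, with probability tending to one, any two spikes therefore satisfy $|\ln(i/j)|>n^{1/4}$. For each $N_0\le N\le d$, at most one spike $i$ then has $e^{-n^{1/4}}\le i/T_N\le1$, and the other spikes contribute $o(1)$ to $W_N$. Uniformly in $N$,
\[
W_N=u_i+s_i\,\frac i{T_N}+O(\eta)+o(1)\quad\text{if there is such a spike},
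\]
and $W_N\le1+O(\eta)+o(1)$ otherwise.

At the first $N$ with $T_N\ge i^\circ$, we have $i^\circ/T_N\to1$. For small $\eta$, the margin $\sqrt\eta$ dominates the errors. So the maximizer $\hat N$ of the evidence is associated with the spike $i^\circ$, and
\[
W_{\hat N}=u^\circ+s^\circ+O(\eta)+o(1)\,,\qquad
\Lambda_{i^\circ}/T_{\hat N}=s^\circ+O(\eta)+o(1)\,.
\]
Now $W_{\hat N}\,\hat\wb_\sel=T_{\hat N}^{-1}\sum_{i\le T_{\hat N}}\Lambda_i\wb_{\theta_i}$. Disjoint sets give orthogonal vectors, so the terms $\tilde\Lambda_i$ contribute a vector of norm at most $\rho\sqrt{D_{\hat N}}$. The remaining terms other than $i^\circ$ contribute a vector of norm at most $\rho E_{\hat N}+o(1)$. As $u^\circ+s^\circ>1$, we conclude that
\[
\frac{\|\hat\wb_\sel\|}\rho=\frac{s^\circ}{u^\circ+s^\circ}+O(\eta)+o(1)\,.
\]
The mark $(u^\circ,s^\circ)$ converges in law to the best point of $\Pi$ with $s>\delta$, which is $(u^*,s^*)$ when $M>\sqrt\eta$. Letting $n\to\infty$ and then $\eta\to0$ shows that $\|\hat\wb_\sel\|/\rho$ converges in law to $\xi=s^*/(u^*+s^*)$.

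\paragraph{Step 5: the limit law.}
The density of $(u^*,s^*)$ is the intensity multiplied by the probability that no point is better. It equals $s^{-2}\big(1-\frac1{u+s}\big)$ on $\{0<u<1,\ u+s>1\}$. Substitute $s=t\xi$ and $u=t(1-\xi)$, with Jacobian $t$. The density of $\xi$ is
\[
\int_1^{1/(1-\xi)}\frac{1-1/t}{t\,\xi^2}\,dt\ =\ \frac{-\ln(1-\xi)-\xi}{\xi^2}\,.
\]
Hence $\E\xi^2=\int_0^1(-\ln(1-\xi)-\xi)\,d\xi=\frac12$. Since $\|\hat\wb_\sel\|\le\rho$, the second moments converge. \qed

\end{document}
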